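# The Price of Placeholders: Timed Automata Model Checking with Bounded Delays or Resets (with Appendix)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fontana and Cleaveland model check the timed mu-calculus $L^{rel,af}_{\nu,\mu}$ by searching for proofs with placeholders, and they accelerate the search with derived rules. This paper determines how far such methods can be improved in the worst case, when the formula is fixed and either delays or resets are bounded. Let $N$ be the size of the automaton, and fix the number of clocks at two or more. For recursion-free formulas with $d\ge2$ nested time modalities, proofs that decompose the formula one operator at a time need $\Theta(N^{2^{d-1}})$ distinct clock constraints. Derived rules that absorb $r\le d-2$ further time modalities lower this to $\Theta(N^{2^{d-1-r}})$. These bounds are unconditional. We also give model-checking algorithms whose running times have exponent $2^{d-1}+1$ for $d$ nested time modalities, and $3\cdot2^{\rho-1}+1$ for all of $L^{rel,af}_{\nu,\mu}$ when at most $\rho\ge1$ resets occur along any path. The latter exponent rises by one if the number of clocks is unrestricted. Under the Strong Exponential Time Hypothesis, all three exponents are optimal.

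## 1 Introduction

Timed automata extend finite automata with real-valued clocks [2]. Their branching-time properties can be specified in timed mu-calculi, which have separate modalities for actions and delays. Bouyer et al. [3] strengthened these logics with an until-like, or *relativized*, time modality. With both kinds of fixpoint, the resulting calculus subsumes TCTL [5].

The complexity classes of these logics are well understood. Aceto and Laroussinie [1] showed that model checking the alternation-free timed mu-calculus is EXPTIME-complete, and that a fixed formula without recursion can be checked in polynomial time. Two clocks already make reachability NP-hard [11] and reachability games EXPTIME-complete [10]. We know of no earlier result that determines the degree of the polynomial in [1].

Fontana and Cleaveland [8] gave a model checker for the alternation-free relativized calculus $L^{rel,af}_{\nu,\mu}$. It searches for a proof whose sequents carry *placeholders*, which are unions of clock zones computed during the search. They gain performance from memoization and derived rules, and they point to decision diagrams as an alternative to lists of zones. Cleaveland and Keiren [4] later gave sound and complete tableaux whose sequents carry arbitrary sets of states. This work leaves open how much better placeholders, rules or data structures can achieve.

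This paper answers that question for fixed formulas under two restrictions. The first bounds the number $d$ of nested time modalities, as in step-bounded requirements. The second allows arbitrary alternation-free recursion but bounds the number $\rho$ of resets along a path. For $d,\rho\ge1$ we obtain the following exponents of the automaton size $N$.

| Restriction | Number of clocks | Exponent |
|---|---|---|
| at most $d$ nested time modalities | fixed, at least 2 | $2^{d-1}+1$ |
| at most $\rho$ resets | fixed, at least 2 | $3\cdot2^{\rho-1}+1$ |
| at most $\rho$ resets | unrestricted | $3\cdot2^{\rho-1}+2$ |

Section 3 gives algorithms that attain these exponents, up to logarithmic factors. Section 6 shows that no algorithm attains smaller ones unless the Strong Exponential Time Hypothesis (SETH) fails. For two clocks and one, two, three or four resets, the exponents are $4$, $7$, $13$ and $25$.

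For proofs that work by decomposing the formula, no hypothesis is needed. Section 5 shows that such proofs can require $\Omega(N^{2^{d-1}})$ distinct clock constraints, however the placeholders are chosen or shared. Each further time modality that a derived rule absorbs replaces this number by its square root, and this is tight. Hence every finite collection of such rules leaves an exponent that is exponential in $d$. Both kinds of lower bound rest on a two-clock construction given in Section 4.

Several ingredients are borrowed. Two clocks were used to add numbers in [11], and our construction evaluates sums of sets like those in [12]. Repeated squaring of the number of constraints, and the use of test points, are familiar from linear quantifier elimination [7,13]. The reductions from SETH use the split-and-list method of Williams [14].

## 2 Background

### 2.1 Timed Automata

We use the model of [8]. A *clock constraint* is a conjunction of atoms $x\sim c$, where $x$ is a clock, ${\sim}\in\{<,\le,\ge,>\}$ and $c\in\mathbb N$.

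**Definition 1 (Timed automaton).** A *timed automaton* has finitely many locations, clocks and edges, and an initial location $l_0$. Each location $l$ carries a set of atomic propositions and a clock constraint $I(l)$, its *invariant*. An edge $(l,a,cc,\lambda,l')$ has an action $a$, a guard $cc$ and a set $\lambda$ of clocks to reset.

A *state* is a pair $(l,\nu)$, where the valuation $\nu$ maps clocks to $\mathbb R_{\ge0}$. The edge above leads from $(l,\nu)$ to $(l',\nu[\lambda:=0])$ if $\nu\models cc$ and $\nu[\lambda:=0]\models I(l')$. The initial state is $(l_0,\mathbf 0)$.

The *size* $N$ of an automaton is the length of its description, with each name and constant counted as one symbol. Running times count operations on integers of $O(b+\log N)$ bits, where $b$ is the bit length of the largest constant. The notation $\tilde O$ hides powers of $\log N$. In all our lower bounds, $b=O(\log N)$.

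### 2.2 The Timed Logic $L^{rel,af}_{\nu,\mu}$

**Definition 2 (Basic formulas and MES).** *Basic formulas* are given by

$$\psi::=p\mid\neg p\mid \mathsf{tt}\mid \mathsf{ff}\mid cc\mid Y\mid\psi\wedge\psi\mid\psi\vee\psi\mid\langle a\rangle\psi\mid[a]\psi\mid z.\psi\mid\exists_{\psi}\psi\mid\forall_{\psi}\psi .$$

A *modal equation system* (MES) defines each variable $Y$ by a basic formula, as a least or a greatest fixpoint. It denotes its first variable $X_1$. Every MES in this paper is *alternation-free*: mutually recursive variables have the same kind of fixpoint.

The action modalities have their usual meaning, and $\langle-\rangle$ and $[-]$ range over all actions. The formula $z.\psi$ resets the *freeze clock* $z$. Valuations include the freeze clocks, and constraints in formulas may mention them.

A state $(l,\nu)$ satisfies $\exists_{\psi_1}\psi_2$ if, for some $\delta\ge0$, both $\psi_2$ and $I(l)$ hold at $(l,\nu+\delta)$, and $\psi_1$ holds at $(l,\nu+\delta')$ for all $0\le\delta'<\delta$. The operator $\forall_{\psi_1}\psi_2$ is its dual. These are the *time modalities*. Their unrelativized forms are $\exists\psi=\exists_{\mathsf{tt}}\psi$ and $\forall\psi=\forall_{\mathsf{ff}}\psi$.

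Model checking asks whether the initial state satisfies $X_1$.

### 2.3 Delay Depth and Reset Depth

The *formula graph* of an MES has an arc from each formula to its immediate subformulas, and from each variable to its definition.

**Definition 3 (Delay depth).** The *delay depth* of a subformula is the largest number of time modalities on a walk in the formula graph that starts at it. The delay depth of an MES is that of $X_1$.

Without recursion, this is the nesting depth of time modalities.

The *product graph* $G$ has nodes $(l,\psi)$. Its arcs follow the formula graph at a fixed location, except that an action modality has one arc for each matching edge, leading to that edge's target. A *reset arc* is one that comes from a freeze quantifier or from an edge with $\lambda\neq\emptyset$. For a fixed MES, $G$ has size $O(N)$.

**Definition 4 (Reset depth).** The *reset depth* of an automaton together with an MES is the largest number of reset arcs on a walk in $G$ from $(l_0,X_1)$.

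In particular, the reset depth is at most $\rho$ if the MES has no freeze quantifier and every path of the automaton has at most $\rho$ resetting edges. Cycles without resets are allowed.

## 3 Checking Properties of Bounded Depth: A Cell-Based Approach

Our algorithms balance two effects. Near the initial state, clocks must be compared with many constants, but they take few distinct values. Far from it, they take more values, but fewer constants matter.

Let $D_0$ consist of $0$, the constants of the automaton and the MES, and their negatives. Put $D_{k+1}=D_k+D_k$. Then $D_k=-D_k$, $D_k\subseteq D_{k+1}$, and $|D_k|=O(N^{2^k})$ for a fixed MES and fixed $k$.

**Definition 5 (Cell).** For $t=(t_1,\dots,t_j)\in\mathbb R_{\ge0}^j$, set $t_0=0$. Two such tuples lie in the same *$(j,k)$-cell* if they give the same sign to $t_i-t_{i'}-e$ for all $0\le i,i'\le j$ and all $e\in D_k$.

A *frame of order $j$* is a map $\pi$ from clocks to $\{0,\dots,j\}$. It turns $t$ into the valuation $t\pi$ that assigns $t_{\pi(x)}$ to $x$. A reset changes only the frame, since $(t\pi)[\lambda:=0]=t(\pi[\lambda:=0])$. A delay adds one coordinate. With $\pi^+(x)=\pi(x)+1$ and $t\oplus\delta=(t_0+\delta,\dots,t_j+\delta)\in\mathbb R^{j+1}$, we have

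$$t\pi+\delta=(t\oplus\delta)\pi^+ .$$

The *$k$-cuts* of $t$ are the non-negative numbers $e-t_i$ with $e\in D_k$ and $0\le i\le j$. They divide $[0,\infty)$ into *$k$-pieces* $J_0=\{0\},J_1,J_2,\dots$. Pieces of even index are single cuts. Pieces of odd index are open intervals, and the last piece is unbounded.

**Lemma 1.** *As $\delta$ ranges over one $k$-piece of $t$, the tuple $t\oplus\delta$ stays in one $(j+1,k)$-cell. The resulting sequence of cells depends only on the $(j,k+1)$-cell of $t$.*

**Lemma 2.** *For a fixed MES and fixed $j$ and $k$, there are $O(N^{j2^k})$ many $(j,k)$-cells. In time $\tilde O(N^{j2^k})$ one can list a representative of each, with coordinates in $\frac1{j+1}\mathbb Z$. The cell of a given tuple can then be found in time $O(\log N)$.*

**Theorem 1 (Upper bounds).** *Fix an $L^{rel,af}_{\nu,\mu}$ MES and integers $d,\rho\ge1$. Model checking can be done in time*

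- *(a) $\tilde O(N^{2^{d-1}+1})$, if the delay depth is at most $d$ and the number of clocks is fixed;*
- *(b) $\tilde O(N^{3\cdot2^{\rho-1}+1})$, if the reset depth is at most $\rho$ and the number of clocks is fixed;*
- *(c) $\tilde O(N^{3\cdot2^{\rho-1}+2})$, if the reset depth is at most $\rho$.*

After $j$ delays, algorithm (a) tabulates $O(N^{j2^{d-j}})$ cells. After $j$ resets, algorithms (b) and (c) visit $O(N^{(2j+1)2^{\rho-j}})$ pieces for each frame. Both exponents are largest at $j=1$. The proofs are in Appendix A.

## 4 Adding Sets with Two Clocks

We now show that the growth of $D_k$ really occurs. If a set $A$ can be tested on clock $x$ and a set $B$ on clock $y$, then waiting for both tests to succeed at once tests $x-y$ against $A-B$. The two automata add in size, while the two sets can multiply.

Define the formulas

$$\tau_0=\langle a\rangle\mathsf{tt},\quad \tau_{k+1}=\exists[a]\tau_k,\qquad\quad \chi_0=[a]\mathsf{ff},\quad\chi_{k+1}=\forall\langle a\rangle\chi_k .$$

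Then $\chi_k$ is the negation of $\tau_k$, and both have delay depth $k$.

**Definition 6 (Tester).** Let $S=A_1+\dots+A_{2^k}$, where the $A_i\subseteq\mathbb N$ are finite and nonempty, and let $H\ge\max S$ be an integer. We define the *level-$k$ $x$-tester for $S$ with bound $H$*, an automaton with a distinguished root. Exchanging $x$ and $y$ gives the $y$-tester. A *call* to an $x$-tester is an unguarded $a$-edge to its root, which resets $y$ if $k\ge1$ and resets nothing if $k=0$.

- If $k=0$, the root has one $a$-edge to a sink for each $c\in S$, with guard $x=c$.
- If $k\ge1$, let $A$ and $B$ be the sums of the first and second halves of the summands, and let $h=H+\max B$ be the *shift*. The root has exactly two edges. The *left call* goes to the level-$(k-1)$ $x$-tester for $A+h$. The *right call* goes to the level-$(k-1)$ $y$-tester for $h-B$. Both have bound $2H$.

To write $A+h$ as a sum, add $h$ to the first summand of $A$. For $h-B$, replace each summand $A_i$ of $B$ by $\max A_i-A_i$, and add $H$ to the first. Both sums have maximum at most $2H$.

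**Example 1.** Let $A=\{0,1\}$, $B=\{0,2\}$ and $H=3$, so that $h=5$. The left tester has guards $x=5$ and $x=6$. The right tester has guards $y=5$ and $y=3$. From $x=t$ and $y=0$, some delay enables a guard on both sides exactly when $t\in\{0,1,2,3\}$.

**Lemma 3.** *The tester is acyclic, has size $O(\sum_i|A_i|)$, and has constants at most $2^kH$. A path that begins with a call to it has at most $k$ resetting edges. Moreover:*

- *(i) After a call taken at valuation $\nu$, the formula $\tau_k$ holds if and only if $\nu(x)\in S$.*
- *(ii) If $k\ge1$ and $\nu(y)\le H$, then $\tau_k$ holds at the root with valuation $\nu$ if and only if $\nu(x)-\nu(y)\in S$.*

The proof is in Appendix B.1.

## 5 Limits of Optimization via Derived Proof Rules

To cover rules that have not yet been proposed, we describe a proof only by the states for which it asserts each subformula. The formulas to be proved in this section contain no variables.

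A *pattern* is a basic formula $C(Y_1,\dots,Y_m)$ that is not just a variable. Its *span* is the largest number of time modalities on a branch of its syntax tree, not counting the root.

**Definition 7 (Proof of span $r$).** A *proof of span $r$* for $\varphi$ assigns a set of states $P(\psi)$ to each subformula $\psi$ of $\varphi$, subject to two conditions.

1. The initial state is in $P(\varphi)$.
2. For each $s\in P(\psi)$ there is a pattern $C$ of span at most $r$, with $\psi=C(\psi_1,\dots,\psi_m)$, such that $s$ satisfies $C$ when each $Y_i$ is read as $P(\psi_i)$.

By induction and monotonicity, every state in $P(\psi)$ satisfies $\psi$.

A sequent proof yields such an assignment. Let $P(\psi)$ be the union, over all sequents with formula $\psi$, of the sequent's zone intersected with its placeholder. A rule that passes to subformulas, and is sound whatever they mean, supplies the pattern. Weakening, case splitting and memoization only move states between sequents with the same formula, so they are allowed at no cost.

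The rules of [8] for the operators in $\chi_d$ have span $0$, where an action rule and the subsequent reset rule count as one step. A derived rule of span $r$ may hide the placeholders of $r$ further levels of time modalities. Cuts on formulas that are not subformulas of $\varphi$ are outside this definition.

We use two measures of size.

- The *constraint count* is the least number of linear inequalities on clocks such that every $P(\psi)$, at every location, is a Boolean combination of them. It bounds from below the size of zone lists and of decision diagrams over such inequalities, even with sharing.
- The *zone count* is the least number of zones whose union is $P(\psi)$ at $l$, summed over all $l$ and $\psi$. A *zone* is a conjunction of bounds on clocks and on their differences.

**Theorem 2 (Proof size).** *Fix $d\ge2$ and $0\le r\le d-2$.*

- *(a) Fix the number of clocks and a variable-free formula of delay depth at most $d$. Whenever the formula holds, it has a proof of span $r$ with constraint count $O(N^{2^{d-1-r}})$, and a proof of span $0$ with zone count $O(N^{2^{d-1}+1})$.*
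- *(b) There are arbitrarily large acyclic two-clock automata that satisfy $[a]\chi_d$, on which every proof of span $r$ has constraint count $\Omega(N^{2^{d-1-r}})$, and every proof of span $0$ has zone count $\Omega(N^{2^{d-1}+1})$.*

Part (a) concerns proofs in the sense of Definition 7, and does not assert that the particular rules of [8] attain these bounds. In part (b), the formula says that no delay is accepted by both a tester for even numbers and a tester for odd numbers. Every proof must then separate the two kinds of number over a long range. The details are in Appendix B.2.

## 6 Limits on Performance

A tool with periodic constraints could handle the automata of Theorem 2 easily. Our last result applies to every algorithm and data structure, at the price of a hypothesis. SETH [9] implies that, for every $\varepsilon>0$, satisfiability of a CNF formula $F$ with $v$ variables cannot be decided in time $2^{(1-\varepsilon)v}|F|^{O(1)}$. We use only this consequence.

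**Theorem 3 (Optimality).** *Assume SETH, and let $d,\rho\ge1$. For each case of Theorem 1, with exponent $E$, there is a fixed formula for which that case cannot be solved in time $O(N^{E-\varepsilon})$ for any $\varepsilon>0$. The formula has no recursion, freeze quantifier or relativization. The automata can be taken acyclic and free of invariants, with constants polynomial in $N$. In cases (a) and (b), two clocks suffice.*

The reductions store a truth assignment in the binary digits of a delay. A level-$k$ tester of size $O(2^w)$ can read any one bit of a number with $2^kw$ bits. In case (b), one reset creates two such numbers. The difference $x-y$ can be read at level $\rho$ by Lemma 3(ii), and $y$ can be read at level $\rho-1$. This accounts for $2^\rho+2^{\rho-1}=3\cdot2^{\rho-1}$.

The proof is in Appendix B.3. It also gives one recursive MES that is hard in cases (b) and (c) for every $\rho$.

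## 7 Conclusion

For fixed formulas, the worst-case exponent of timed model checking essentially doubles with each nested delay or reset. For the size of decomposing proofs at bounded delay depth, this is unconditional, and derived rules of bounded span postpone the doubling by only a bounded number of steps. For running time it holds under SETH, with the exact exponents of Theorem 1. The upper bounds allow relativization and the lower bounds do not use it, so the operators handled in [8] do not raise these exponents.

The hard automata use equality guards with large constants, and the bounds say nothing about typical models. It remains to find the exponent for bounded delay depth with an unrestricted number of clocks, and to bound the size of proofs with arbitrary cuts.

## References

1. L. Aceto, F. Laroussinie. Is your model checker on time? On the complexity of model checking for timed modal logics. *J. Log. Algebr. Program.* 52–53, 2002.
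2. R. Alur, D. Dill. A theory of timed automata. *Theor. Comput. Sci.* 126, 1994.
3. P. Bouyer, F. Cassez, F. Laroussinie. Timed modal logics for real-time systems. *J. Log. Lang. Inf.* 20, 2011.
4. R. Cleaveland, J. Keiren. Extensible proof systems for infinite-state systems. arXiv:2207.12953.
5. R. Cleaveland, J. Keiren, P. Fontana. Expressiveness results for timed modal mu-calculi. arXiv:2310.04100.
6. R. Cleaveland, B. Steffen. A linear-time model-checking algorithm for the alternation-free modal mu-calculus. *Form. Methods Syst. Des.* 2, 1993.
7. J. Ferrante, C. Rackoff. A decision procedure for the first order theory of real addition with order. *SIAM J. Comput.* 4, 1975.
8. P. Fontana, R. Cleaveland. The power of proofs: new algorithms for timed automata model checking. FORMATS 2014. arXiv:1408.6104.
9. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.
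10. M. Jurdziński, A. Trivedi. Reachability-time games on timed automata. ICALP 2007. arXiv:0907.3414.
11. F. Laroussinie, N. Markey, Ph. Schnoebelen. Model checking timed automata with one or two clocks. CONCUR 2004.
12. P. McKenzie, K. Wagner. The complexity of membership problems for circuits over sets of natural numbers. *Comput. Complex.* 16, 2007.
13. V. Weispfenning. The complexity of linear problems in fields. *J. Symb. Comput.* 5, 1988.
14. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.* 348, 2005.

## Appendix A. Proofs of the Upper Bounds

### A.1 Cells

*Proof of Lemma 1.* The $(j+1,k)$-cell of $t\oplus\delta$ is determined by the signs of $t_i-t_{i'}-e$ and of $\delta-(e-t_i)$, for $e\in D_k$. These signs are constant on a piece.

For $e,e'\in D_k$ we have

$$(e-t_i)-(e'-t_{i'})=t_{i'}-t_i-(e'-e),\qquad e'-e\in D_{k+1}.$$

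So the $(j,k+1)$-cell of $t$ fixes the order, including ties, of all the numbers $e-t_i$. One of them is $0$. This order determines the signs of $\delta-(e-t_i)$ on each successive piece. The cell also fixes the signs of $t_i-t_{i'}-e$, because $D_k\subseteq D_{k+1}$. ∎

*Proof of Lemma 2.* For $j=0$ there is one cell and nothing to compute. Let $j\ge1$ and fix $t$. Call $v=(v_0,\dots,v_j)$ *compatible* if each $v_i-v_{i'}-e$, for $e\in D_k$, is zero or has the sign of $t_i-t_{i'}-e$. Join $i$ and $i'$ when $v_i-v_{i'}\in D_k$.

Start with $v=t$. While the graph is disconnected, translate the coordinates of one component toward a coordinate outside it, and stop as soon as a new pair is joined. This happens because $0\in D_k$, and it preserves compatibility. When the graph is connected, translate all coordinates so that $v_0=0$. Now $v$ is integral, and it is determined by a spanning tree with labels from $D_k$. There are $O(|D_k|^j)$ such vectors.

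Choose $\epsilon\in\{0,\frac1{j+1},\dots,\frac j{j+1}\}^{j+1}$ with entries ordered like those of $t-v$, including ties. We claim that $v+\epsilon$ gives the same signs as $t$. There are two cases.

- If $v_i-v_{i'}-e\ne0$, it is an integer of the correct sign, and $|\epsilon_i-\epsilon_{i'}|<1$.
- If it is zero, then $t_i-t_{i'}-e=(t-v)_i-(t-v)_{i'}$, which has the sign of $\epsilon_i-\epsilon_{i'}$.

Subtracting $\epsilon_0$ from every coordinate of $v+\epsilon$ therefore gives a point in the cell of $t$.

Enumerate these $O(|D_k|^j)$ candidates and discard those with a negative coordinate. A cell is named by the positions of the differences $t_i-t_{i'}$ in the sorted list $D_k$. Sorting by name removes duplicates, and binary search finds the cell of a given tuple. ∎

### A.2 Bounded Delay Depth

A *position* is a node of $G$ together with a valuation. The semantics gives each position a monotone Boolean equation, which is infinitary for time modalities. By alternation-freedom, the equations form blocks that are solved in turn, each for its least or greatest solution. Finite systems of this kind can be solved in linear time [6].

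Replacing some right-hand occurrences of positions by their true values does not change the solution. Indeed, let $\xi$ be the least fixpoint of $Z\mapsto f(Z,Z)$, and let $\zeta$ be that of $Z\mapsto f(Z,\xi)$. Then $\zeta\le\xi$, so $f(\zeta,\zeta)\le\zeta$, and hence $\xi\le\zeta$. Greatest fixpoints are dual. After such a replacement, a set of equations that mentions only its own positions can be solved by itself.

**Lemma 4.** *If $\psi$ has delay depth at most $k$ and $\pi$ has order $j$, then the truth of $\psi$ at $(l,t\pi)$ depends on $t$ only through its $(j,k)$-cell.*

*Proof.* We use induction on $k$, for all $j$ at once.

**Time modalities.** Consider $\exists_{\psi_1}\psi_2$; the other modality is dual. Here $k\ge1$. By induction and Lemma 1, the truth values of $\psi_1$, $\psi_2$ and $I(l)$ at $(t\oplus\delta)\pi^+$ are constant on each $(k-1)$-piece. Their sequence depends only on the $(j,k)$-cell of $t$.

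Let $m_1$ be the index of the first piece on which $\psi_1$ fails. Let $m_2$ be the index of the first on which $\psi_2$ and $I(l)$ hold. Either is $\infty$ if there is no such piece. The modality holds exactly when

$$m_2<m_1,\quad\text{or}\quad m_2=m_1\text{ is finite and even.}\tag{1}$$

**Other operators.** Fix $t$. Consider the positions with a formula of delay depth at most $k$ and a valuation $t\pi$, for all frames $\pi$ of order $j$. Substitute the true values on the right of all time modalities. Resets change only the frame, so these equations now mention only each other. Their constants are the values of propositions, clock constraints and time modalities, all of which are fixed by the cell of $t$. Hence so is their solution. ∎

*Proof of Theorem 1(a).* For $j=d,\dots,0$, put $k=d-j$. We compute a table $T_j$ of truth values for all nodes of delay depth at most $k$, all frames of order $j$, and all $(j,k)$-cells. There are $O(1)$ frames. Since $j2^{d-j}\le2^{d-1}$, there are $O(N^{2^{d-1}})$ cells. The answer is an entry of $T_0$.

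Once the time modalities are known, the system in Lemma 4 has size $O(N)$ for each cell. It therefore suffices to evaluate one time modality, at one location and frame, on all cells in time $\tilde O(N^{2^{d-1}})$.

By (1), this reduces to two instances of the following task. We are given a set $\mathcal R$ of $(j+1,k-1)$-cells, obtained from $T_{j+1}$ and the invariant. For every representative $t$ of a $(j,k)$-cell, we must find the first piece whose cell is in $\mathcal R$. Scanning all pieces would be too slow.

The cuts of $t$ lie in $\frac1{j+1}\mathbb Z$. So each piece contains exactly one *sample*, that is, a number $e+\eta-t_i$ with $e\in D_{k-1}$, $0\le i\le j$ and $\eta\in\{0,\frac1{2j+2}\}$. Samples are ordered like their pieces, and a piece has even index exactly when its sample is in $\frac1{j+1}\mathbb Z$.

For each $R\in\mathcal R$, $i$ and $\eta$, let $e$ be the largest element of $D_{k-1}$ that does not exceed coordinate $i+1$ on $R$. Give weight $e+\eta$ to the set

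$$\mathrm{Box}(R,i,\eta)=\{t: t\oplus(e+\eta-t_i)\in R\}.$$

The coordinates of $t\oplus(e+\eta-t_i)$ are $t_{i'}-t_i+e+\eta$. The set is thus defined by one interval for each difference of coordinates of $t$, so it is an axis-parallel box in the space of these differences.

A box containing $t$ gives a sample whose cell is in $\mathcal R$. Every such sample $e+\eta-t_i$ arises in this way, because it makes coordinate $i+1$ equal to $e+\eta$, with $0\le\eta<1$. Hence the first such sample is $\min_i(w_i-t_i)$, where $w_i$ is the least weight of a box with index $i$ that contains $t$.

The values $w_i$ are found by the standard segment-tree method. Replace the coordinates of the query points by their ranks. Split each box into polylogarithmically many products of dyadic ranges, and record the least weight for each product that occurs. Each query point lies in polylogarithmically many dyadic products, since the dimension is fixed. There are $O(N^{2^{d-1}})$ boxes and query points, which gives the required time. ∎

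### A.3 Bounded Reset Depth

*Proof of Theorem 1(b) and (c).* Let $F_0$ contain the one frame of order $0$. Let $F_{j+1}$ contain all $\pi^+[\lambda:=0]$, where $\pi\in F_j$ and $\lambda$ is the set reset by some reset arc. Then $|F_j|=O(N^j)$, and $|F_j|=O(1)$ if the number of clocks is fixed. The frames up to order $\rho$, with links from $\pi$ to each $\pi^+[\lambda:=0]$, can be built in time $\tilde O(N^{\rho+1})$.

For $j=\rho,\dots,0$, put $k=\rho-j$. Call a node *admissible* if every walk from it has at most $k$ reset arcs. We show that the value of an admissible node at $t\pi$, for $\pi\in F_j$, depends only on the $(j,k+1)$-cell of $t$. We store these values, and those of all invariants, in a table $T_j$.

Fix $t$ and $\pi$, and consider the positions with an admissible node and a valuation $t\pi+\delta$, for $\delta\ge0$. If $j=\rho$, they have no reset arcs. Otherwise a reset arc leads to the valuation $(t\oplus\delta)(\pi^+[\lambda:=0])$. The value there, and that of the target invariant, are given by $T_{j+1}$ from the $(j+1,k)$-cell of $t\oplus\delta$. Substitute them. The equations now mention only each other, and their constants do not vary within a $k$-piece.

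Every operator preserves constancy on pieces. This is immediate except for the time modalities. Suppose $\psi_1$ has value $f_m$ on $J_m$, and $\psi_2\wedge I(l)$ has value $g_m$. Then $\exists_{\psi_1}\psi_2$ has the constant value $u_m$ on $J_m$, where

$$u_m=\begin{cases}g_m&\text{if $J_m$ is the last piece,}\\ g_m\vee(f_m\wedge u_{m+1})&\text{if $m$ is odd and $J_m$ is not last,}\\ g_m\vee(f_m\wedge f_{m+1}\wedge u_{m+1})&\text{if $m$ is even.}\end{cases}$$

The universal modality is dual.

Fixpoint iteration thus stays among the finitely many assignments that are constant on pieces. So it suffices to solve a Boolean system with one variable for each node and piece. The recurrence has a unique solution for given $f$ and $g$, so it can be placed in the block of its formula. By Lemma 1, the system depends only on the $(j,k+1)$-cell of $t$, as claimed.

Each system has size $O(N\cdot N^{2^k})$. We solve one for each frame and each of the $O(N^{j2^{k+1}})$ representatives. Computing $T_j$ therefore takes time

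$$\tilde O\bigl(|F_j|\cdot N^{1+\gamma(j)}\bigr),\qquad\gamma(j)=(2j+1)2^{\rho-j}.$$

We have $\gamma(0)<\gamma(1)=3\cdot2^{\rho-1}$. For $1\le j<\rho$, we have $\gamma(j)-\gamma(j+1)=(2j-1)2^{\rho-j-1}\ge1$. Hence both $\gamma(j)$ and $\gamma(j)+j$ attain their maximum at $j=1$, which gives (b) and (c). ∎

## Appendix B. Proofs of the Remaining Results

### B.1 Testers

*Proof of Lemma 3.* The claims on shape, size, constants and resets follow by induction on $k$. Claim (i) is immediate for $k=0$.

Let $k\ge1$. By (i) at level $k-1$, the root satisfies $\tau_k$ at $\nu$ exactly when there are $\delta\ge0$, $\alpha\in A$ and $\beta\in B$ with

$$\nu(x)+\delta=\alpha+h,\qquad\nu(y)+\delta=h-\beta .$$

These equations imply $\nu(x)-\nu(y)=\alpha+\beta\in S$. Conversely, suppose $\nu(x)-\nu(y)=\alpha+\beta$ and $\nu(y)\le H$. Then $\delta=h-\beta-\nu(y)$ is non-negative and solves both equations. This proves (ii). A call resets $y$, so (i) follows. ∎

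### B.2 Proof Size

*Proof of Theorem 2(a).*

**Constraints.** Put $k=d-1-r$. If $\psi$ has delay depth at most $k$, let $P(\psi)$ contain all states that satisfy it. Otherwise let $P(\psi)$ contain only the satisfying states with valuation $\mathbf 0$. Apply Lemma 4 to a frame that gives each clock its own coordinate. It shows that all these sets are Boolean combinations of one family of $O(|D_k|)=O(N^{2^k})$ inequalities.

The pattern consisting of the outermost operator of $\psi$ meets Definition 7, unless $\psi$ is a time modality of delay depth greater than $k$. In that case, form a pattern by replacing the maximal subformulas of delay depth at most $k$ by variables. The time modalities on a branch of this pattern head subformulas of distinct delay depths in $\{k+1,\dots,d\}$. There are at most $r+1$ of them, including the root, so the span is at most $r$.

**Zones.** If $\psi$ has delay depth exactly $k$, let $P(\psi)$ contain the satisfying states of the form $(l,t\pi)$ with $\pi$ of order $d-k$. A delay raises the order by one, a reset preserves it, and a valuation of one order also has every higher order. So one-operator patterns suffice.

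The image of a cell under $t\mapsto t\pi$ is a zone, since zones are closed under projecting and duplicating coordinates. By Lemmas 2 and 4, each of the $O(N)$ nodes needs $O(N^{(d-k)2^k})=O(N^{2^{d-1}})$ zones. ∎

*Proof of Theorem 2(b).*

**The automaton.** Let $q\ge2$ and $K=2^{d-1}$. Put $A_i=2q^{i-1}\cdot\{0,\dots,q-1\}$ for $1\le i\le K$. Their sum $S$ is the set of even natural numbers below $2q^K$.

A location $v_0$ has a left call to the level-$(d-1)$ $x$-tester for $S$, and a right call to the one for $S+1$. Both testers have bound $2q^K$. No delay puts $x$ in both sets, so $(v_0,\mathbf0)$ satisfies $\chi_d$.

Let $v_j$ be the location reached from $v_0$ by $j$ left calls. It is the root of a level-$(d-j)$ tester for

$$h_j+\{0,2,\dots,2q^{2^{d-j}}-2\},$$

where $h_1=0$ and $h_{j+1}-h_j$ is the shift at $v_j$.

Make $q$ copies of the pair $v_0,v_1$, sharing all other locations. Give $l_0$ an unguarded $a$-edge to each copy of $v_0$. The automaton satisfies $[a]\chi_d$ and has size $N=\Theta(q)$.

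**A family of paths.** Fix one copy and a proof $P$ of span $r$. Let $\theta_p$ be $[a]\chi_d$ with its first $p$ operators removed. Writing states as (location, $x$, $y$), define

$$\sigma_0(t)=(l_0,0,0),\qquad\sigma_1(t)=(v_0,0,0),\qquad\sigma_2(t)=(v_0,t,t),$$

$$\sigma_{2j+1}(t)=(v_j,\ h_j+t,\ 0)\qquad(1\le j\le r+1),$$

$$\sigma_{2j+2}(t)=(v_j,\ h_{j+1}+t,\ h_{j+1}-h_j)\qquad(1\le j\le r).$$

After the first edge, this path alternates between delays and left calls. Each of these calls resets $y$, because its target has level at least $d-r-1\ge1$.

For $1\le j\le r$, the right call from $\sigma_{2j+2}(t)$ leads to a state that violates $\theta_{2j+3}$. This is because $y$ equals the shift $h$ at $v_j$, and $h\in h-B$ since $0\in B$. The same holds for the right call from $\sigma_2(t)$ when $t\in S+1$.

Let $Q=q^{2^{d-1-r}}$, and consider integers $t$ with $0\le t<2Q$.

**Even values are excluded.** Let $t$ be even. By Lemma 3, $\sigma_{2j+1}(t)$ violates $\theta_{2j+1}=\chi_{d-j}$ for $1\le j\le r+1$. For $1\le j\le r$, both successors of $\sigma_{2j+2}(t)$ then violate $\theta_{2j+3}$. Hence

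$$\sigma_p(t)\notin P(\theta_p)\quad\text{for }3\le p\le2r+3.$$

**Odd values are forced.** Let $t$ be odd. Take the largest $p\le2$ with $\sigma_p(t)\in P(\theta_p)$. It exists because the initial state is in $P(\theta_0)$.

The pattern that justifies this state cannot contain the outermost $\forall$ of $\theta_{2r+3}$. If it did, it would contain those of $\theta_3,\theta_5,\dots,\theta_{2r+3}$, and its span would exceed $r$. So its variable stands for some $\theta_{p'}$ with $p<p'\le2r+3$.

Follow the pattern one operator at a time. At $[a]$ or $\forall$, the next state of our path must satisfy the rest of the pattern. At $\langle a\rangle$, the right successor violates the corresponding subformula. By monotonicity it also violates the rest of the pattern, so the left successor must satisfy it. We conclude that $\sigma_{p'}(t)\in P(\theta_{p'})$. By the choice of $p$, we have $p'\ge3$.

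**Counting.** There are $Q$ odd values and $2r+1$ possible indices $p'$, so one index serves at least $Q/(2r+1)$ of them. For each of these values $t$, the set $P(\theta_{p'})$ contains $\sigma_{p'}(t)$ but not $\sigma_{p'}(t-1)$.

All these states lie on one line at one location. Along a line, a linear inequality changes its truth value at most once. The constraint count is therefore at least $Q/(2r+1)=\Omega(N^{2^{d-1-r}})$.

If $r=0$, then $p'=3$ for all $q^K$ odd values, in each of the $q$ copies. Zones are convex, so a zone inside $P(\theta_3)$ contains at most one of these states. The zone count is at least $q^{K+1}=\Omega(N^{2^{d-1}+1})$. ∎

### B.3 Running Time

*Proof of Theorem 3.* Let $F$ be a CNF formula. Add fewer than $E$ unused variables so that it has $v=Ew$ variables, and put $q=2^w$. In time $q\,|F|^{O(1)}$ we build an automaton, of size at least $q$ and with constants $q^{O(1)}$, that satisfies a fixed formula exactly when $F$ is satisfiable. A model checker running in time $O(N^{E-\varepsilon})$, with $0<\varepsilon\le1$, would then decide $F$ in time $2^{(1-\varepsilon/E)v}|F|^{O(1)}$, contradicting SETH.

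Identify an assignment to a group of $2^kw$ variables with an integer in $[0,q^{2^k})$. For a literal $\ell$ on that group, let $S_\ell$ be the set of such integers that make $\ell$ true. The literal restricts just one base-$q$ digit. So $S_\ell$ is a sum of $2^k$ nonempty sets with at most $q$ elements each, and it has a level-$k$ tester of size $O(q)$.

Each reduction sets aside a group $W$ of $w$ variables. It has a location $l_\alpha$ for each assignment $\alpha$ to $W$, and a location $l_\kappa$ for each clause $\kappa$. An $a$-edge leads from $l_\alpha$ to $l_\kappa$ whenever $\alpha$ makes no literal of $\kappa$ true. Edges have no guards or resets unless stated.

**Case (a).** The remaining $2^{d-1}w$ variables form a group $U$. Add $a$-edges from $l_0$ to every $l_\alpha$. For each literal $\ell$ of $\kappa$ on $U$, give $l_\kappa$ a call to the level-$(d-1)$ $x$-tester for $S_\ell$. The formula is

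$$\exists\langle a\rangle[a]\langle a\rangle\tau_{d-1},$$

which has delay depth $d$.

By Lemma 3(i), it holds exactly when there are a real $t\ge0$ and an assignment $\alpha$ such that each clause is satisfied by $\alpha$ or has a literal $\ell$ on $U$ with $t\in S_\ell$. If $t$ encodes no assignment, it lies in no $S_\ell$ and may be replaced by $0$. So the formula holds exactly when $F$ is satisfiable.

**Cases (b) and (c).** Split the remaining variables into groups $U$, $V$ and $Z$. Here $|U|=2^\rho w$ and $|V|=2^{\rho-1}w$. The group $Z$ is empty in case (b) and has $w$ variables in case (c). Each variable of $Z$ has its own automaton clock $z_i$. Put $M=q^{2^{\rho-1}}$ and add the following edges.

- For each assignment $\beta$ to $Z$, an $a$-edge leads from $l_0$ to a new location $l_1$. It has guard $x\ge M$, and it resets $y$ and all $z_i$ with $\beta_i=1$.
- An $a$-edge with guard $y<M$ leads from $l_1$ to each $l_\alpha$.
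- For a literal $\ell$ of $\kappa$ on $U$, an $a$-edge *without reset* leads from $l_\kappa$ to the root of the level-$\rho$ $x$-tester for $M+S_\ell$, with bound $M+M^2$.
- For a literal $\ell$ of $\kappa$ on $V$, a call relabeled $b$ leads from $l_\kappa$ to the level-$(\rho-1)$ $y$-tester for $S_\ell$.
- For a literal of $\kappa$ on the $i$-th variable of $Z$, a $c$-edge leads from $l_\kappa$ to a sink. Its guard is $z_i<M$ if the literal is positive, and $z_i\ge M$ if it is negative.

Every path has one resetting edge at $l_0$ and at most $\rho-1$ afterwards. The formula is

$$\exists\langle a\rangle\,\exists\langle a\rangle\,[a]\bigl(\langle a\rangle\tau_\rho\vee\langle b\rangle\tau_{\rho-1}\vee\langle c\rangle\mathsf{tt}\bigr).$$

Its first four operators choose $\alpha$, $\beta$, and reals $t\ge0$ and $s\in[0,M)$, independently. They reach $l_\alpha$ with $x-y=M+t$ and $y=s$. There $z_i=y<M$ if $\beta_i=1$, and $z_i=x\ge M$ otherwise.

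By Lemma 3(ii), the edge for a literal $\ell$ on $U$ witnesses its disjunct exactly when $t\in S_\ell$. By Lemma 3(i), the edge for a literal $\ell$ on $V$ does so exactly when $s\in S_\ell$. The edge for a literal on $Z$ does so exactly when $\beta$ makes that literal true. As before, a value of $t$ or $s$ that encodes no assignment may be replaced by $0$. So the formula holds exactly when $F$ is satisfiable. ∎

**Remark.** In cases (b) and (c), one MES serves for every $\rho$:

$$X\overset{\mu}{=}(p_1\wedge\exists\langle-\rangle X)\vee(p_2\wedge[-]X)\vee(p_3\wedge\langle-\rangle X)\vee(p_4\wedge\exists[-]X).$$

Label $l_0$ and $l_1$ with $p_1$, the $l_\alpha$ and the sinks with $p_2$, the $l_\kappa$ and the level-$0$ roots with $p_3$, and all other roots with $p_4$. The automaton is acyclic, so unfolding $X$ shows that it agrees at the initial state with the formula above.
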